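# The complexity of maximal permissiveness in acyclic timed games and two-clock timed automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A permissive strategy in a timed automaton proposes intervals of delays, and must reach a target whichever delays are picked in them. The permissiveness of a configuration is the supremum of the interval lengths that can be guaranteed throughout. Clement, Jéron, Markey and Mentré compute this function in doubly-exponential time for linear timed automata, and in non-elementary time for acyclic timed automata and turn-based games.

We compute it in singly-exponential time for all these models, and show that its size can be exponential in both the depth and the number of clocks of a game. The permissiveness of a given configuration is computable in polynomial time for linear automata. Comparing it with a threshold is PSPACE-complete for acyclic automata and games. Finally, for timed automata with two clocks, we remove the acyclicity assumption: permissiveness is still piecewise affine and computable in exponential time, and the threshold problem is EXPTIME-complete.

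## 1 Introduction

Timed automata [AD94] describe real-time systems by means of clocks that can be tested and reset. Their semantics lets a controller act at an exactly prescribed instant, which no device can do. A run that reaches a target in the model may thus be of no use in practice.

This gap has been studied by enlarging guards [Pur00], by asking for tubes of runs [GHJ97], and by letting an opponent perturb the delays [CHP11, SBMR13, BMS15]. In the approach of Bouyer, Fang and Markey [BFM15], the player announces an interval of delays, and the opponent selects one of them.

Clement, Jéron, Markey and Mentré [CJMM20] rate such a strategy by the shortest interval it announces. They prove that the optimal value, called *permissiveness*, is a piecewise-affine function of the clocks in acyclic models. Their algorithm takes time $O((n+1)^{8^d})$ on linear automata with $n$ clocks and $d$ locations. With branching, their bound is a tower of exponentials whose height is the number of transitions. They leave open the actual complexity and the treatment of cycles.

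We settle the complexity in the acyclic case, and we handle cycles in automata with two clocks. In the table below, $T$ is the set of transitions, $d$ is the length of a longest path, and $M$ is the largest constant, written in binary.

| Model | [CJMM20] | Whole function | One configuration |
|---|---|---|---|
| Linear automata | doubly exponential | $O(n^2 2^d)$ operations | polynomial time |
| Acyclic automata and games | non-elementary | time $\lvert T\rvert\,(2^d nM)^{O(n)}$ | PSPACE-complete |
| Two-clock automata with cycles | not covered | time $(\lvert T\rvert M)^{O(1)}$ | EXPTIME-complete |

The completeness results concern comparison with a threshold. PSPACE-hardness already holds for acyclic automata with two clocks. We also give acyclic games whose permissiveness needs $2^{\Omega(nd)}$ cells, so the exponent $nd$ cannot be avoided.

The algorithm of [CJMM20] optimizes the interval length at each step, which keeps creating new hyperplanes. We keep this length as an extra variable $p$, and optimize only once, at the end. All intermediate constraints then compare a difference of two clocks with some $c-kp$, and there are only exponentially many of them.

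With cycles, the backward iteration need not terminate (Example 2). For two clocks, we bound the coefficients $k$ directly in its limit.

Section 2 contains the definitions and basic lemmas. Section 3 deals with linear automata, Section 4 with acyclic automata and games, and Section 5 with cycles. Routine proofs and the computations for the examples are in the appendices.

## 2 Definitions

### 2.1 Timed automata and games

Let $C$ be a set of $n\ge1$ clocks, and let $C_0=C\cup\{0\}$. A *valuation* is a vector $v\in\mathbb R_+^n$, with the convention $v(0)=0$. The valuation $v+t$ adds $t$ to every clock of $C$, and $v[r\to0]$ sets the clocks of $r$ to zero. A *guard* is a conjunction of constraints $x\sim c$ with $x\in C$, $c\in\mathbb N$ and ${\sim}\in\{<,\le,=,\ge,>\}$. The symbol $\prec$ stands for $<$ or $\le$.

A *timed game* has a finite set $L$ of locations, each owned by the player or by the opponent, and a finite set $T$ of transitions $e=(\ell,g,r,\ell')$, where $g$ is a guard and $r\subseteq C$. The target $\ell_f$ has no outgoing transition. We assume that no location is isolated, and we let $M\ge1$ bound all constants. Invariants are omitted: being convex, they can be moved into the guards of the adjacent transitions.

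A *timed automaton* is a game in which the player owns all locations. It is *linear* if its graph is a single path ending in $\ell_f$. The *depth* of an acyclic game is the length of its longest path.

A function on valuations is *piecewise affine* if $\mathbb R_+^n$ can be partitioned into finitely many convex polyhedra, its *cells*, on each of which it is affine or constantly $\pm\infty$.

### 2.2 Permissive strategies

In a configuration $(\ell,v)$ of the player, she picks a transition $(\ell,g,r,\ell')$ and a non-empty closed interval $I\subseteq\mathbb R_+$ such that $v+t\models g$ for all $t\in I$. The opponent picks $t\in I$, and the play moves to $(\ell',(v+t)[r\to0])$.

In his own locations, the opponent picks any delay and any transition enabled after that delay. The player wins if $\ell_f$ is reached. In particular, she loses if the play is blocked elsewhere.

The permissiveness of a winning strategy is the infimum of the lengths of the intervals it proposes along its plays. We write $\mathrm{Perm}(\ell,v)$ for the supremum over all strategies that win from $(\ell,v)$, with $\sup\emptyset=-\infty$. The *threshold problem* asks whether $\mathrm{Perm}(\ell,v)\ge p$, for given rational $v$ and $p$.

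The recurrence given for games in [CJMM20] can also be read as letting the player propose an interval once the opponent has waited and chosen a transition. That variant reduces to ours by inserting a player location on each such transition, which at most doubles the depth.

*Remark 1.* Proposing intervals of length $p$ amounts to playing the perturbation game of [SBMR13] with amplitude $p/2$. For a fixed rational amplitude, such games reduce to ordinary timed games [CHP11]. Threshold versions of permissiveness are also studied in Clement's thesis [Cle22].

Bounds of the form $c-kp$ come from the shrunk difference-bound matrices used in [SBMR13, BMS15], and parametric partitions are used for weighted games in [MPR24]. Those works concern sufficiently small $p$, whereas we need all values of $p$.

The closest work on optimal values is [BMRS19], which decides robustness of a given lasso in polynomial time and computes its largest admissible perturbation. Section 3 adapts this kind of constraint propagation to permissiveness. In Sections 4 and 5, the path is no longer fixed and may depend on the choices of the opponent.

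### 2.3 A fixed-point characterization

Let $\Omega=\mathbb R_+^n\times\mathbb R_+$, and let $Y=(Y(\ell))_{\ell\in L}$ be a family of subsets of $\Omega$. For $e=(\ell,g,r,\ell')$, put
$$G_e(v)=\{t\ge0\mid v+t\models g\},\qquad S_e^Y(v,p)=\{t\in G_e(v)\mid ((v+t)[r\to0],p)\in Y(\ell')\}.$$
We let $(v,p)\in\mathrm{Pre}(Y)(\ell)$ in the following three cases, where $e$ ranges over the transitions leaving $\ell$:

- $\ell=\ell_f$;
- the player owns $\ell$, and some $S^Y_e(v,p)$ contains a closed interval of length $p$;
- the opponent owns $\ell$, some $G_e(v)$ is non-empty, and $S_e^Y(v,p)=G_e(v)$ for all $e$.

This operator is monotone. Let $W$ be its least fixed point, which is also its least *pre-fixed point*, that is, the least $Y$ with $\mathrm{Pre}(Y)\subseteq Y$. Let $W_i=\mathrm{Pre}^{i+1}(\emptyset)$.

The *slice* $Y[p]$ is the family of sets $\{v\mid(v,p)\in Y(\ell)\}$. Since $\mathrm{Pre}$ acts on each slice separately, $W[p]$ is the least pre-fixed point in its slice. The next lemma is standard, and is proved in Appendix A.

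**Lemma 1.**

1. $(v,p)\in W(\ell)$ if and only if some strategy of permissiveness at least $p$ wins from $(\ell,v)$. Hence $\mathrm{Perm}(\ell,v)=\sup\{p\mid (v,p)\in W(\ell)\}$. Likewise, $W_i$ describes winning within $i$ steps.
2. Membership in $W(\ell)$ or $W_i(\ell)$ is unchanged when a clock value above $M$ is replaced by another one above $M$.
3. In a timed automaton with non-strict guards, each $W_i(\ell)$ is closed.
4. In a timed automaton, for $p=a/q$ with $a,q\in\mathbb N$, the slice $W[p]$ consists of unions of regions of granularity $1/q$. With two clocks, it is computable in time polynomial in $|T|$, $M$, $a$ and $q$.

### 2.4 Sets of bounded order

An *atom of order $K$* is a function
$$(v,p)\mapsto c+v(x)-v(y)-kp,$$
where $x,y\in C_0$ and $c,k$ are integers with $|k|\le K$ and $|c|\le(K+1)M$. A *$K$-cell* is a maximal subset of $\Omega$ on which each of these atoms has a constant sign in $\{-,0,+\}$. A set *has order $K$* if it is a union of $K$-cells, and a family has order $K$ if all its members do. Order $K$ implies every larger order.

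Recall that $N$ affine functions on $\mathbb R^m$ realize at most $(2N+1)^m$ sign vectors. These can be listed, each with a rational sample point, by adding the functions one at a time and using linear programming. For $K\ge1$, the $K$-cells can thus be listed in time $(2nKM)^{O(n)}$.

**Lemma 2.** If $Y$ has order $K$, then $\mathrm{Pre}(Y)$ has order $2K+1$.

*Proof.* Call *breakpoint* any expression $c-v(x)+kp$ with $x\in C_0$ and integers $|k|\le K$, $|c|\le(K+1)M$. Fix a transition $e$ with reset $r$, and evaluate an atom of order $K$ at $((v+t)[r\to0],p)$.

If both or neither of its two clocks belong to $C\setminus r$, the result does not depend on $t$, and is an atom of order $K$ in $(v,p)$. Otherwise it is $\pm(t-b)$ for a breakpoint $b$. The guard and the condition $t\ge0$ also compare $t$ with breakpoints.

For any two breakpoints, $b'-b$ and $b'-b-p$ are atoms of order $2K+1$. Let $(v,p)$ range over a $(2K+1)$-cell. The breakpoints keep the same order, with the same ties. They therefore cut the time line into the same list of points and open intervals, and the same members of this list make up $G_e(v)$ and $S^Y_e(v,p)$. This settles the case of opponent locations.

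The set $S_e^Y(v,p)$ contains a closed interval of length $p$ exactly when one of its connected components is unbounded, or has endpoints $b,b'$ with $b'-b>p$, or is closed with $b'-b=p$. These conditions are also constant on the cell. ∎

**Lemma 3.** If $W$ has order $K\ge1$, then each $\mathrm{Perm}(\ell,\cdot)$ is piecewise affine, and its finite pieces have the form
$$\frac{c+v(x)-v(y)}{k}\qquad(x,y\in C_0,\quad c,k\in\mathbb Z,\quad 1\le k\le K,\quad |c|\le(K+1)M).\tag{1}$$
It can be computed from the list of the $K$-cells of $W(\ell)$ in time $(2nKM)^{O(n)}$.

*Proof.* Partition $\mathbb R_+^n$ according to the signs of all differences $f-f'$ of functions of the form (1). The zero function has this form, so the signs of the atoms with $k=0$ are constant on each part. Every other atom vanishes exactly when $p=f(v)$, for some $f$ of the form (1).

As $v$ ranges over one part, the half-line $\{v\}\times\mathbb R_+$ therefore crosses the same sequence of $K$-cells, delimited by the same functions. So $\sup\{p\mid(v,p)\in W(\ell)\}$ is constantly $\pm\infty$ on this part, or is given by one function $f$. A sample point tells which. ∎

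## 3 Computing permissiveness in linear timed automata

**Theorem 4.** Consider a linear timed automaton $\ell_0\to\dots\to\ell_d=\ell_f$ with $n$ clocks.

1. The function $\mathrm{Perm}(\ell_0,\cdot)$ is $-\infty$ outside a convex polyhedron, on which it is the minimum of at most $(n+1)^22^d$ affine functions. This description is computable with $O(n^22^d)$ arithmetic operations.
2. For rational $v$, the value $\mathrm{Perm}(\ell_0,v)$ is computable with $O(d^2n^2\log(n+1))$ arithmetic operations.

All numbers involved have polynomial size.

*Proof.* We describe $W(\ell_j)$ by constraints $v(x)-v(y)\prec D_j[x,y]$ for $x,y\in C_0$, with entries depending on $p$. As usual, an entry carries its strictness: a sum is strict if a summand is, and a minimum prefers the strict bound in case of a tie. All entries of $D_d$ are $+\infty$.

Let the transition from $\ell_j$ have reset $r$, and let the matrix $G$ describe its guard. Put $\rho(x)=0$ for $x\in r$, and $\rho(x)=x$ otherwise. The valuations at which the transition can be fired into $W(\ell_{j+1})$ are described by
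$$E[x,y]=\min\bigl(G[x,y],\ \min\{D_{j+1}[x',y']\mid\rho(x')=x,\ \rho(y')=y\}\bigr).$$
For all of $v+[t,t+p]$ to satisfy $E$, we need the constraints of $E$ that do not depend on the delay, together with
$$0\le t,\qquad -v(y)-E[0,y]\prec t,\qquad t\prec E[x,0]-p-v(x)\qquad(x,y\in C).$$
Eliminating $t$ gives, for all $x,y\in C$ (possibly equal),
$$\begin{aligned}D_j[x,y]&=\min(E[x,y],\,E[x,0]+E[0,y]-p), & D_j[x,0]&=E[x,0]-p,\\ D_j[0,0]&=E[0,0], & D_j[0,y]&=+\infty.\end{aligned}\tag{2}$$
For a given $p$, evaluating $D_0$ takes $O(dn^2)$ operations. By induction, each entry of $D_{d-i}$ is a minimum of terms $c-kp$, with integers $0\le k<2^i$ and $|c|\le2^iM$.

If $v$ violates $D_0$ for $p=0$, its permissiveness is $-\infty$. Otherwise, the constraints with $k=0$ hold for all $p$, and
$$\mathrm{Perm}(\ell_0,v)=\min\Bigl\{\tfrac{c-v(x)+v(y)}k\ \Big|\ c-kp\text{ is a term of }D_0[x,y],\ k\ge1\Bigr\},$$
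where $\min\emptyset=+\infty$. This does not depend on strictness, so from now on we take all bounds to be non-strict.

For the first claim, store each entry as its lower envelope on $p\ge0$. An entry of $D_{d-i}$ has at most $2^i$ pieces, one per slope. Sums and minima of two envelopes are computed by merging, in linear time. The total cost is $O(\sum_{i\le d}n^22^i)$.

For the second claim, we use Megiddo's parametric search [Meg79]. Let $p^*=\mathrm{Perm}(\ell_0,v)\ge0$. One evaluation of $D_0$ tests whether $p\le p^*$. We maintain an interval $[\alpha,\beta)$, initially $[0,\infty)$, on which all entries computed so far are affine or infinite, and which contains $p^*$ unless $p^*=\beta=\infty$.

Each new matrix $E$ or $D_j$ consists of minima of $O(n^2)$ affine functions in total. We compute and sort the $O(n^2)$ breakpoints of their envelopes. We then locate $p^*$ among them with $O(\log(n+1))$ tests, and shrink $[\alpha,\beta)$ accordingly. After $2d$ such rounds, $D_0$ is affine on $[\alpha,\beta)$, and $p^*$ is read off from $O(n^2)$ linear inequalities in $p$. Every tested value is the crossing point of two terms $c-kp$, so it has polynomial size. ∎

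*Example 1.* The doubling of $k$ in (2) really occurs. For every $d\ge2$, Appendix B gives a linear automaton with $d$ transitions and constants at most $d^2$ such that
$$\mathrm{Perm}(\ell_0,\mathbf 0)=1-\frac1{2^d-1}.$$
A similar doubling appears in the "magic loops" of temporal networks with uncertainty [Hun13].

## 4 Extension to acyclic timed automata and games

### 4.1 Computing the whole function

Lemma 2 does not rely on convexity, so branching and opponent locations need no separate treatment.

**Theorem 5.** The permissiveness function of an acyclic timed game with $n$ clocks and depth $d$ can be computed in time $|T|\cdot(2^dnM)^{O(n)}$. Its finite pieces have the form (1) with $K=2^d-1$.

*Proof.* If $\ell$ has no successor, then $W(\ell)$ is $\Omega$ or $\emptyset$, and has order $0$. The set $\mathrm{Pre}(W)(\ell)$ depends only on the successors of $\ell$. By Lemma 2 and induction, $W(\ell)$ has order $2^i-1$, where $i$ is the length of a longest path from $\ell$. Hence $W$ has order $K=2^d-1$.

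List the $K$-cells with their sample points, and process the locations in reverse topological order. To decide whether a cell lies in $W(\ell)$, it suffices to test its sample point $(v,p)$. For each outgoing transition $e$, we obtain $S_e^W(v,p)$ by sorting the breakpoints and testing one delay in each piece of the time line. Finally, apply Lemma 3. ∎

By Example 1, the bound $2^d-1$ on denominators is exact.

The algorithm also yields strategies. Whenever $(v,p)\in W(\ell)$, the player wins by always proposing an interval of length $p$ within some $S_e^W$: the play stays in $W[p]$, so it can only end in $\ell_f$. This memoryless strategy is available for every $0\le p<\mathrm{Perm}(\ell,v)$, and for a finite $p=\mathrm{Perm}(\ell,v)$ whenever an optimal strategy exists.

### 4.2 Evaluating one configuration

**Proposition 6.** For acyclic timed games and rational $v$, the value $\mathrm{Perm}(\ell,v)$ can be computed in polynomial space.

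*Proof.* We first decide whether $(v,p)\in W(\ell)$ in alternating polynomial time. Suppose that $p$ and all coordinates of $v$ are multiples of $1/q$. Then so are all breakpoints. Thus $G_e(v)$ and $S_e^W(v,p)$ are unions of points $i/q$ and of intervals $(i/q,(i+1)/q)$. By Lemma 1(2), each contains all or none of $(M,\infty)$.

Consequently, if $S_e^W(v,p)$ contains an interval $[t,t+p]$, it contains one where $t\le M+1$ and $t$ is a multiple of $1/(2q)$. Moreover, it contains such an interval as soon as it contains all multiples of $1/(2q)$ in it.

At a player location, we therefore guess $e$ and $t$, choose such a multiple universally, check the guard, and continue from the successor. At an opponent location, we check that a move exists, and choose universally among the moves whose delay is a multiple of $1/(2q)$ at most $M+1$. There are at most $d$ rounds, and the denominator doubles in each. The test thus runs in alternating polynomial time, hence in polynomial space.

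Now let $q$ be a common denominator of $v$, and let $B=2^dM+\max_xv(x)$. By Theorem 5, a finite value is one of the *candidates* $a/(kq)\in[0,B]$ with $a\in\mathbb N$ and $1\le k<2^d$. Distinct candidates differ by more than $\eta=1/(4^dq)$.

The value is $-\infty$ if $(v,0)\notin W(\ell)$, and $+\infty$ if $(v,B+1)\in W(\ell)$. Otherwise it is the largest candidate $f$ with $(v,\max(0,f-\eta))\in W(\ell)$. The candidates can be enumerated in polynomial space. ∎

### 4.3 Lower bounds

We show that choosing delays is enough for the opponent to make discrete choices, even with two clocks and no location of his own.

A *counter game* has a finite set $Q$ of states, a subset $Q_f$, an initial pair $(s_0,c_0)\in Q\times\mathbb N$, and an arity $N\ge1$. Each state has its own finite set of *options*. An option is a list $(w_j,s_j)_{1\le j\le N}$ of states with positive integer weights, written in binary. A pair $(s,c)$ with $c\ge0$ is *winning* if $c=0$ and $s\in Q_f$, or if $s$ has an option for which all $(s_j,c-w_j)$ are winning. Pairs with $c<0$ are losing.

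We use two known results.

- Deciding whether $(s_0,c_0)$ is winning is EXPTIME-hard. The case where $Q_f=Q$ and the weights within each option are equal is that of *countdown games* [JLS08], with lists padded by repetition.
- It is PSPACE-hard for acyclic counter games with $N=2$. In a *subset-sum game*, two players alternately pick one number from each of a sequence of pairs, and one of them wants a prescribed total. Deciding the winner is PSPACE-complete [FJ13]. This is a counter game on a chain of states, once we add $1$ to all numbers and adjust the total.

From a counter game we build a timed automaton with clocks $x,y$. Its locations are the states, the options and $\ell_f$. As in [JLS08], clock $x$ is never reset and stores the counter. Every transition resets $y$. The transitions are:

- from $s$ to each of its options, with guard $y\le2N$;
- from an option $(w_j,s_j)_j$ to each $s_j$, with guard $a_j\le y\le a_j+N+1$, where $a_j=3Nw_j-N-j$;
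- from each $s\in Q_f$ to $\ell_f$, with guard $y\le N\ \wedge\ 3Nc_0\le x\le3Nc_0+2N$.

We write valuations as pairs $(v(x),v(y))$, and put $\theta_c=3N(c_0-c)$.

**Lemma 7.** For $s\in Q$ and $u\ge0$, we have $\mathrm{Perm}(s,(u,0))\ge N$ if and only if $u\in\theta_c+[0,N]$ for some $c\le c_0$ such that $(s,c)$ is winning.

*Proof.* We have $a_j\ge1$, and $x$ is bounded when $\ell_f$ is entered. Runs from $(s,(u,0))$ to $\ell_f$ therefore have bounded length. By Lemma 1(1) and 1(3), $\mathrm{Perm}(s,(u,0))\ge N$ holds if and only if $((u,0),N)\in W_i(s)$ for some $i$.

We follow these iterates for $p=N$ on the axis $y=0$. The transition to $\ell_f$ forces the interval $[0,N]$, and contributes exactly $\theta_0+[0,N]$.

Suppose that the current set at each state is a union of *blocks* $\theta_c+[0,N]$. Blocks are separated by gaps, so an interval of length $N$ inside such a union is a block. From an option, the $j$-th transition can cover the block $\theta_{c-w_j}+[0,N]$ exactly when $\theta_{c-w_j}-u\in[a_j,a_j+1]$, that is, when
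$$u\in\theta_c+N+[j-1,j].$$
For $c>c_0$, this contains no $u\ge0$.

The set at the option is the union of these unit intervals. It contains an interval of length $N$ only where all $N$ of them are present for the same $c$. That interval is then $\theta_c+[N,2N]$, and it can be covered from $(s,(u,0))$ exactly when $u\in\theta_c+[0,N]$.

Two iterations thus add the block $\theta_c+[0,N]$ at $s$ exactly when, for some option, every $s_j$ already has the block $\theta_{c-w_j}+[0,N]$. This is the inductive definition of winning pairs. ∎

**Theorem 8.**

1. The threshold problem for acyclic timed games is PSPACE-complete. It is hard already for acyclic timed automata with two clocks and threshold $2$.
2. For all $n\ge2$ and $m\ge1$, some acyclic timed game with $n$ clocks, depth at most $2m+2$, $O(nm)$ transitions and $M=O(2^m)$ has a permissiveness function that needs at least $2^{(n-1)m}$ cells. For $n=2$, it can be taken to be a timed automaton.

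*Proof.* The first claim follows from Proposition 6 and from Lemma 7 with $u=0$.

For the second, take $N=1$, states $s_0,\dots,s_m$, $Q_f=\{s_m\}$ and $c_0=m+2^m-1$. For $i<m$, give $s_i$ two options leading to $s_{i+1}$, with weights $1$ and $1+2^i$. Then $(s_0,c)$ is winning exactly when $m\le c\le c_0$. By Lemma 7, the set $X=\{u\mid\mathrm{Perm}(s_0,(u,0))\ge1\}$ has $2^m$ connected components. Each cell meets $X\times\{0\}$ in a convex set, so $2^m$ cells are needed.

For larger $n$, take $n-1$ copies of this automaton with a common target, where copy $i$ uses the clocks $x_i$ and $y$. Add an opponent location with a transition guarded by $y=0$ to the state $s_0$ of each copy. At this location, permissiveness is at least $1$ exactly on $X^{n-1}\times\{0\}$, which has $2^{(n-1)m}$ components. ∎

On these games, Theorem 5 gives time $2^{O(nm)}$ whenever $n\le2^m$. It is then optimal up to the constant in the exponent.

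## 5 Extension to two-clock timed automata with cycles

In [CJMM20], it is suggested that the player never benefits from iterating a cycle. In fact, every further iteration may help.

*Example 2.* Consider the three transitions
$$\ell_0\xrightarrow{\,5\le x\le7,\ x:=0\,}\ell_1,\qquad \ell_1\xrightarrow{\,5\le y\le7,\ y:=0\,}\ell_0,\qquad \ell_0\xrightarrow{\,3\le x\le5\,\wedge\,y\le1\,}\ell_f .$$
From $(\ell_0,(2,0))$, the best permissiveness with at most $j$ rounds of the cycle is $1-\frac1{2j+1}$. The permissiveness of this configuration is $1$, and no strategy attains it (Appendix B).

No finite unfolding gives the right value here. We nevertheless prove the following.

**Theorem 9.** For every timed automaton with two clocks, the permissiveness function is piecewise affine, and its finite pieces have the form (1) with $K=O((|L|\,|T|\,M)^2)$. It can be computed in time polynomial in $|T|$ and $M$. The threshold problem for these automata is EXPTIME-complete.

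We may assume that the transitions into $\ell_f$ reset both clocks. In Sections 5.1 and 5.2, we fix a real number $p>0$.

### 5.1 Reduction to one dimension

After a reset, a valuation is given by one number. For a transition $e$ that resets at least one clock, let $z_e$ be the clock it does not reset, or $x$ if it resets both. Define $\iota_e(s)$ as $(s,0)$, $(0,s)$ or $(0,0)$, in such a way that firing $e$ at a valuation $w$ leads to $\iota_e(w(z_e))$.

A *segment* is a path $\pi=e_1\dots e_m$ whose source locations are distinct, and whose only resetting transition is $e_m$. Thus $m\le|L|$. Let $g_j$ be the guard of $e_j$. For $X\subseteq\mathbb R_+$, let $Z_\pi(X)$ be the set of valuations $v$ for which there exist $t_1,\dots,t_m$ with
$$t_1\ge0,\qquad t_{j+1}\ge t_j+p,\qquad v+[t_j,t_j+p]\subseteq g_j,\qquad v(z_{e_m})+[t_m,t_m+p]\subseteq X.\tag{3}$$
Let $X^\circ$ be the union of those connected components of $X$ that contain a closed interval of length $p$. Then $Z_\pi(X)$ is the union of the sets $Z_\pi(J)$ over the components $J$ of $X^\circ$.

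Consider families $U=(U_e)_e$ of subsets of $\mathbb R_+$, indexed by the resetting transitions. Let $V_U(\ell_f)=\mathbb R_+^2$. For $\ell\ne\ell_f$, let $V_U(\ell)$ be the union of the sets $Z_\pi(U_{e_m})$ over all segments $\pi=e_1\dots e_m$ starting in $\ell$. Define a monotone operator by
$$\Phi(U)_e=\bigl(\iota_e^{-1}(V_U(\ell'))\bigr)^\circ,\qquad\text{where }\ell'\text{ is the target of }e.$$
Let $U^*$ be its least pre-fixed point, so that $\Phi(U^*)=U^*$.

**Lemma 10.** $W[p]=V_{U^*}$.

*Proof.* Let $U_e=\iota_e^{-1}(W[p](\ell'))$, where $\ell'$ is the target of $e$. If (3) holds, the player can fire each $e_j$ in the window of dates $[t_j,t_j+p]$, since the previous transition has been fired by date $t_j$. Hence $V_U\subseteq W[p]$, and so $\Phi(U)\subseteq U$. It follows that $U^*\subseteq U$ and $V_{U^*}\subseteq W[p]$.

Conversely, we show that $V_{U^*}$ is a pre-fixed point of $\mathrm{Pre}$ in the slice $p$. Suppose that, from $(\ell,v)$, a transition $e$ leads into $V_{U^*}(\ell')$ for all delays in $[t,t+p]$.

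If $e$ resets a clock, then $v(z_e)+[t,t+p]\subseteq\Phi(U^*)_e=U^*_e$, so $v\in Z_e(U^*_e)$.

Otherwise $\ell'\ne\ell_f$, and $v+t+p$ satisfies (3) for a segment $\pi$ from $\ell'$. Then $v$ satisfies (3) for the path $e\pi$. Either this path is a segment, or $\ell$ is a source location in $\pi$. In the latter case, $v$ satisfies (3) for the suffix of $\pi$ starting in $\ell$. In both cases $v\in V_{U^*}(\ell)$. ∎

By Lemmas 10 and 1(2), each $U^*_e$ contains all or none of $(M,\infty)$. Its components have length at least $p$, so there are at most $M/p+1$ of them.

The *bounds* of a non-empty interval with endpoints $\lambda\le\mu$ are the numbers $-\lambda$ and, if it is finite, $\mu$. Let
$$\Gamma_h=\{c-kp\mid c,k\in\mathbb Z,\ |c|\le hM,\ 0\le k\le h|L|\}.$$
Then $0\in\Gamma_h$ and $\Gamma_h+\Gamma_1\subseteq\Gamma_{h+1}$.

**Lemma 11.** Let $\pi$ be a segment and $J$ a non-empty interval. Apart from conditions independent of $v$, the set $Z_\pi(J)$ is defined by finitely many inequalities
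$$v(z')-v(z)\prec\gamma+\eta\qquad(z,z'\in C_0),$$
where $\eta\in\Gamma_1$, and $\gamma$ is $0$ or a bound of $J$. Moving a finite endpoint of $J$ affects these inequalities only through the corresponding $\gamma$ and through strictness.

Consequently, $\iota_e^{-1}(Z_\pi(J))$ is an interval. If it is non-empty, it is defined by finitely many inequalities $\pm s\prec\gamma+\eta$ of the same kind.

*Proof.* Let $J$ have endpoints $\lambda\le\mu$. Besides $t_{j+1}\ge t_j+p$, system (3) consists of lower bounds $\alpha\prec t_j$ and upper bounds $t_j+p\prec\beta$. Here $\alpha$ is $0$, $a-v(z)$ or $\lambda-v(z_{e_m})$, and $\beta$ is $b-v(z')$ or $\mu-v(z_{e_m})$, with integers $a,b\in[0,M]$.

By Fourier–Motzkin elimination, the system is solvable if and only if
$$\alpha+(j'-j+1)p\prec\beta$$
for every lower bound $\alpha$ at an index $j$ and every upper bound $\beta$ at an index $j'\ge j$. The only pair involving both $\lambda$ and $\mu$ gives $\lambda+p\prec\mu$, which is independent of $v$. All other pairs give inequalities of the stated form.

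For $v=\iota_e(s)$, the left-hand sides become $s$, $-s$ or $0$. The constraint $-s\le0$ also has the stated form. ∎

### 5.2 Bounding the coefficients

We give two estimates. The first one deteriorates as $p$ tends to $0$, and the second one covers small $p$.

**Lemma 12.** All bounds of components of $U^*$ belong to $\Gamma_h$, for $h=\lfloor2|T|(M/p+1)\rfloor$.

*Proof.* Let $B$ be the set of these bounds, so that $|B|\le h$. Call $\gamma\in B$ *anchored* if there is a sequence $0=\gamma_0,\gamma_1,\dots,\gamma_i=\gamma$ with $\gamma_j\in B$ and $\gamma_j-\gamma_{j-1}\in\Gamma_1$ for all $j\ge1$. A shortest such sequence has $i\le|B|$, so anchored bounds belong to $\Gamma_h$.

Suppose that some bound is not anchored. For $\varepsilon>0$, shrink each component $J$ of $U^*$, with endpoints $\lambda<\mu$, to an interval $J^\varepsilon$ as follows. Impose $s\le\mu-\varepsilon$ if $\mu$ is an unanchored bound, and $s\ge\lambda+\varepsilon$ if $-\lambda$ is one. This gives a family $U^\varepsilon\subsetneq U^*$. We show that $\Phi(U^\varepsilon)\subseteq U^\varepsilon$ for small $\varepsilon$, which contradicts the minimality of $U^*$.

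If $e$ leads to $\ell_f$, then $U_e^\varepsilon=\mathbb R_+$ and there is nothing to prove. Otherwise, let $\ell'$ be its target, and let $s\in\Phi(U^\varepsilon)_e$. Then $\iota_e(s)\in Z_\pi(J^\varepsilon)$ for some segment $\pi=e_1\dots e_m$ from $\ell'$ and some component $J$ of $U^*_{e_m}$.

By monotonicity, $s$ belongs to a component $H$ of $U^*_e$. Since $U^*=\Phi(U^*)$, the interval $H$ is also a component of $\iota_e^{-1}(V_{U^*}(\ell'))$. The interval $I=\iota_e^{-1}(Z_\pi(J))$ lies in this set and contains $s$, so $I\subseteq H$.

Assume that $\mu=\sup H$ is an unanchored bound. We must prove $s\le\mu-\varepsilon$.

- If $\sup I<\mu$, this holds once $\varepsilon\le\mu-\sup I$. There are only finitely many pairs $(I,H)$, and they do not depend on $\varepsilon$, so one $\varepsilon$ suits them all.
- If $\sup I=\mu$, then one of the inequalities of Lemma 11 for $I$ is $s\prec\gamma+\eta$ with $\gamma+\eta=\mu$. If $\gamma$ were $0$ or anchored, then $\mu$ would be anchored. So $\gamma$ is an unanchored bound of $J$, and the same inequality for $J^\varepsilon$ gives $s\le\gamma-\varepsilon+\eta=\mu-\varepsilon$.

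The left endpoint of $H$ is treated in the same way, using the inequalities on $-s$. Hence $s\in H^\varepsilon$. ∎

Let $R=|T|(M+1)$ and $p_0=1/(2(R+1)|L|)$.

**Lemma 13.** If $p<p_0$, all bounds of components of $U^*$ belong to $\Gamma_R$.

*Proof.* Consider the increasing sequence $U^0=\emptyset$, $U^{i+1}=\Phi(U^i)$. By induction and (3), each $U^i_e$ contains all or none of $(M,\infty)$. A *mark* of $U^i$ is a pair $(e,c)$ with $c\in\{0,\dots,M\}$ and $c+\frac12\in U^i_e$. Let $h_i\le R$ be the number of marks.

We prove by induction that all bounds of components of $U^i$ belong to $\Gamma_{h_i}$. This is vacuous for $i=0$. A component of $U^{i+1}_e$ is either $\mathbb R_+$ or a finite union of intervals $\iota_e^{-1}(Z_\pi(J))$, with $J$ a component of $U^i$. By Lemma 11, its bounds belong to $\Gamma_{h_i+1}$. This suffices if $h_{i+1}>h_i$.

Otherwise, $U^i$ and $U^{i+1}$ have the same marks. Note that $kp<\frac12$ for every coefficient $k$ allowed in $\Gamma_{R+1}$. Let $H$ be a component of $U^{i+1}_e$. Its left endpoint is some $c+kp\in[0,M]$, and its right endpoint is $\infty$ or some $c'-k'p\le M$. In the latter case $c<c'$, since $H$ has positive length.

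Thus $H$ contains $c+\frac12$, and $(e,c)$ is a mark. The component of $U^i_e$ containing $c+\frac12$ lies in $H$, so its left endpoint $c''+k''p$ belongs to $[c+kp,\,c+\frac12]$. This forces $c''=c$ and $k''\ge k$. Since $c''$ and $k''$ are within the ranges allowed in $\Gamma_{h_i}$, so are $c$ and $k$. A finite right endpoint is treated likewise, using the point $c'-\frac12$. This completes the induction.

As $\Gamma_R$ is finite, the sequence $(U^i)_i$ becomes constant, and its limit is $U^*$. ∎

### 5.3 Letting the interval length vary

Put $h^*=2|T|(M/p_0+1)$, which is an integer at least $R$, and let
$$K_0=(h^*+1)|L|=O((|L|\,|T|\,M)^2).$$
By Lemmas 10–13, for each $p>0$ there is a family $Y$ of order $K_0$ with $W[p]=Y[p]$. The same holds for $p=0$, because $W[0]$ consists of unions of regions. It remains to control how $Y$ depends on $p$.

**Lemma 14.** $W$ has order $K=6K_0+5$.

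*Proof.* Write $p\equiv p'$ if every atom of order $K$ of the form $c-kp$ has the same sign at $p$ and at $p'$.

A slice of a $(2K_0+1)$-cell is a system of difference constraints on the three elements of $C_0$. It is empty exactly when some cycle of at most three constraints has negative weight, or has weight zero and a strict constraint. These weights are atoms $c-kp$ of order $K$. We obtain:

$(*)$ If $p\equiv p'$, a set of order $2K_0+1$ has an empty slice at $p$ if and only if it has an empty slice at $p'$.

Let $p\equiv p'$, and take $Y,Y'$ of order $K_0$ with $Y[p]=W[p]$ and $Y'[p']=W[p']$. By Lemma 2, $\mathrm{Pre}(Y)\setminus Y$ has order $2K_0+1$. Its slice at $p$ is empty, so by $(*)$ its slice at $p'$ is empty too. Thus $Y[p']$ is a pre-fixed point, and $Y'[p']\subseteq Y[p']$.

Symmetrically, $Y[p]\subseteq Y'[p]$. Applying $(*)$ to $Y\setminus Y'$ gives $Y[p']\subseteq Y'[p']$.

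Hence $W[p']=Y[p']$ for all $p'\equiv p$. A $K$-cell lies in a single $K_0$-cell, and its values of $p$ lie in a single class of $\equiv$. So it is contained in $W(\ell)$ or disjoint from it. ∎

*Proof of Theorem 9.* Lemmas 14 and 3 give the form of the function. To compute it, we must decide which of the polynomially many $K$-cells lie in each $W(\ell)$.

By the cycle criterion above, a $K$-cell projects onto an interval of values of $p$ whose finite endpoints are fractions with numerator $O(KM)$ and denominator $O(K)$. This interval contains a rational $p$ whose numerator and denominator are polynomial in $K$ and $M$: take its midpoint, or its left endpoint plus $1$ if it is unbounded. Choose $v$ with $(v,p)$ in the cell, and test this point using Lemma 1(4). Lemma 3 then yields the function in time polynomial in $|T|$ and $M$.

The threshold problem is therefore in EXPTIME. Hardness follows from Lemma 7, applied to countdown games. ∎

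## 6 Conclusions and perspectives

Treating the interval length as a variable brings the cost of computing permissiveness in acyclic timed games down from a tower of exponentials to a single one, which is unavoidable. The same representation gives a polynomial-time evaluation for linear automata, and an exact algorithm for two-clock automata with cycles.

Several questions remain. Our lower bound on the number of cells uses branching, and we do not know whether linear automata can need exponentially many. Section 5 relies on valuations being one-dimensional after a reset, and on the absence of opponent locations. We do not know whether Theorem 9 extends to three clocks, or to two-clock games.

## References

- **[AD94]** R. Alur, D. L. Dill. A theory of timed automata. *Theoretical Computer Science* 126(2), 1994.
- **[BFM15]** P. Bouyer, E. Fang, N. Markey. Permissive strategies in timed automata and games. AVoCS 2015, *ECEASST* 72.
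- **[BMRS19]** D. Busatto-Gaston, B. Monmege, P.-A. Reynier, O. Sankur. Robust controller synthesis in timed Büchi automata: a symbolic approach. CAV 2019.
- **[BMS15]** P. Bouyer, N. Markey, O. Sankur. Robust reachability in timed automata and games: a game-based approach. *Theoretical Computer Science* 563, 2015.
- **[CHP11]** K. Chatterjee, T. A. Henzinger, V. S. Prabhu. Timed parity games: complexity and robustness. *Logical Methods in Computer Science* 7(4), 2011.
- **[CJMM20]** E. Clement, T. Jéron, N. Markey, D. Mentré. Computing maximally-permissive strategies in acyclic timed automata. FORMATS 2020. arXiv:2007.01815.
- **[Cle22]** E. Clement. *Robustness of timed automata: computing the maximally-permissive strategies.* PhD thesis, Université de Rennes 1, 2022.
- **[FJ13]** J. Fearnley, M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. ICALP 2013. arXiv:1302.3109.
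- **[GHJ97]** V. Gupta, T. A. Henzinger, R. Jagadeesan. Robust timed automata. HART 1997.
- **[Hun13]** L. Hunsberger. Magic loops in simple temporal networks with uncertainty. ICAART 2013.
- **[JLS08]** M. Jurdziński, F. Laroussinie, J. Sproston. Model checking probabilistic timed automata with one or two clocks. *Logical Methods in Computer Science* 4(3), 2008.
- **[Meg79]** N. Megiddo. Combinatorial optimization with rational objective functions. *Mathematics of Operations Research* 4(4), 1979.
- **[MPR24]** B. Monmege, J. Parreaux, P.-A. Reynier. Synthesis of robust optimal real-time systems. MFCS 2024.
- **[Pur00]** A. Puri. Dynamical properties of timed automata. *Discrete Event Dynamic Systems* 10, 2000.
- **[SBMR13]** O. Sankur, P. Bouyer, N. Markey, P.-A. Reynier. Robust controller synthesis in timed automata. CONCUR 2013.

## A Proof of Lemma 1

(1) Fix $p$. The configurations from which a strategy of permissiveness at least $p$ wins form a pre-fixed point, since a move can be prefixed to winning strategies from its successors. They therefore include $W[p]$.

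Now consider a configuration outside $W[p]=\mathrm{Pre}(W)[p]$. Its location is not $\ell_f$. If the player owns it, every legal interval of length at least $p$ contains a delay leading outside $W[p]$. If the opponent owns it, then either the play is blocked or he can move outside $W[p]$. So he prevents the play from reaching $\ell_f$. The claim for $W_i$ follows by induction in the same way.

(2) This invariance holds for the empty family, and is preserved by $\mathrm{Pre}$ and by unions. It thus holds for all finite and transfinite iterates.

(3) We use induction on $i$. Let $(v_m,p_m)\in W_{i+1}(\ell)$ converge to $(v,p)$, where $\ell\ne\ell_f$. Take witnessing transitions $e_m$ and intervals $[t_m,t_m+p_m]$. By (2), we may assume $t_m\le M+1$. Along a subsequence, $e_m=e$ is constant and $t_m$ converges to some $t$.

For $\xi\in[0,1]$, the delay $t+\xi p$ is the limit of $t_m+\xi p_m$. Since the guard and the sets of $W_i$ are closed, $[t,t+p]\subseteq S_e^{W_i}(v,p)$.

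(4) Multiply all constants by $q$, so that $p$ is an integer. Intersection with guards, preimages under resets and time predecessors preserve unions of regions [AD94].

So does the map $X\mapsto\{w\mid w+[0,p]\subseteq X\}$. Indeed, add a clock $z$ with maximal constant $p$. Whether $(w,z=0)$ can leave $X$ by a delay while $z\le p$ depends only on its region, hence only on the region of $w$.

Thus $\mathrm{Pre}$ preserves unions of regions in the slice $p$, and can be evaluated on one sample point per region. With two clocks there are $O((qM)^2)$ regions, so the iteration stops after polynomially many steps. ∎

## B Computations for the examples

**Example 1.** The clocks are $x_0,\dots,x_{d-1}$. For $1\le j<d$, the $j$-th transition has no guard and resets $x_j$. The last transition has guard $\bigwedge_j A_j\le x_j\le A_j+\gamma_j$, where
$$A_j=d(d-1-j),\qquad \gamma_0=d-1,\qquad \gamma_j=d-j\quad(j\ge1).$$

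Let $\tau_j$ be the date of the $j$-th transition, with $\tau_0=0$. After $j$ steps, the last transition is confined to the window of dates
$$H_j=\bigcap_{i\le j}\bigl(\tau_i+A_i+[0,\gamma_i]\bigr).$$
For $0<q\le\min(|H_{j-1}|,\gamma_j)$, the dates $\tau_j$ that give $|H_j|\ge q$ form a closed interval of length $|H_{j-1}|+\gamma_j-2q$. All of them are at least $\tau_{j-1}$, because $A_{j-1}-A_j\ge\gamma_j$.

For $p>0$, the player therefore wins after $j-1$ steps exactly when $|H_{j-1}|\ge q_j$, where
$$q_d=p,\qquad q_j=\max(q_{j+1},\ 2q_{j+1}+p-\gamma_j),$$
provided that $q_{j+1}\le\gamma_j$ for all $1\le j<d$.

Let $p=1-\delta$ with $0\le\delta\le1/(2^d-1)$. Downward induction gives $q_j=(d-j+1)-(2^{d-j+1}-1)\delta$, and the proviso holds. The initial condition $\gamma_0\ge q_1$ then holds exactly when $\delta=1/(2^d-1)$. Since winning is monotone in $p$, this is the claimed value.

**Example 2.** The guard $y\le1$ forces $p\le1$, so let $p=1-\varepsilon$. The exit transition can be used from $(\ell_0,(u,0))$ exactly when $u\in[3-\varepsilon,4+\varepsilon]$.

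On the cycle, a delay $t$ leads from $(\ell_0,(u,0))$ to $(\ell_1,(0,t))$, and from $(\ell_1,(0,u))$ to $(\ell_0,(t,0))$. Both steps require $5\le u+t\le7$. The player can thus force $t$ into an interval $[a,b]\subseteq\mathbb R_+$ of length at least $p$ exactly when
$$u\in[6-b-\varepsilon,\ 6-a+\varepsilon].$$
One round of the cycle turns $[a,b]$ into $[a-2\varepsilon,b+2\varepsilon]$.

As long as $(2j+1)\varepsilon\le1$, all these intervals stay in $\mathbb R_+$, and the values of $u$ that win with at most $j$ rounds form
$$[3-(2j+1)\varepsilon,\ 4+(2j+1)\varepsilon].$$
This contains $2$ exactly when $\varepsilon=1/(2j+1)$. For $\varepsilon=0$, the iteration is stationary at $[3,4]$, so permissiveness $1$ is not attained.
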